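# On the Undecidability of the Worst-Case Analysis of Cyclic Block Coordinate Descent Type Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-step cyclic Block Coordinate Descent (BCD) algorithms on coordinate-wise smooth convex functions. With one block, their exact worst case is the value of a semidefinite program. Kamri, Glineur, Hendrickx and Necoara gave a semidefinite relaxation for several blocks and asked for interpolation conditions that would yield the exact worst case. We prove that exact analysis is algorithmically impossible. For 16 blocks and a fixed number of steps, it is undecidable whether given rational step sizes guarantee $f(x_N)-f_*\le\frac12\|x_0-x_*\|^2$. For 15 blocks, it is undecidable whether a periodically repeated algorithm converges on all functions with smoothness constants below one, even if it is known to diverge exponentially otherwise. It follows that neither the worst case nor the interpolation conditions are definable in any o-minimal structure, and that no system of checkable certificates proves all valid bounds.

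## 1 Introduction

A fixed-step first-order algorithm is specified by a finite array of step sizes. Two basic questions about it are:

1. What is its worst-case accuracy after $N$ steps?
2. Does it converge when its steps are repeated periodically?

For full-gradient algorithms on smooth convex functions, the Performance Estimation Problem (PEP) of Drori and Teboulle [6] settles the first question. Taylor, Hendrickx and Glineur [15] proved that the worst case is exactly the value of a semidefinite program (SDP). The validity of a proposed rational bound is therefore decidable, by Tarski's theorem.

Kamri, Glineur, Hendrickx and Necoara [8] developed this approach for BCD algorithms. Their interpolation conditions are necessary, but not sufficient from three points on, so their SDP gives only an upper bound. They ask for necessary and sufficient conditions in order to reach the exact worst case. We show that both questions above are undecidable for the functions and algorithms defined in [8].

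**Related work.** Analytical bounds for cyclic BCD appear in [4], and earlier PEP formulations in [1,9]. Rubbens, Hendrickx and Taylor [13] give a procedure for strengthening necessary interpolation conditions. Our results show that no finite family of such conditions is exact in general.

Blondel and Tsitsiklis [5] proved that boundedness of all products of two matrices is undecidable. There, the dynamics are part of the input. Here, the input consists only of step sizes, and a single convex function must produce the whole trajectory.

Our proof uses ideas from directional convexity: martingales with restricted directions [2], cyclic splittings in the style of Tartar's four-point configuration [14], and the extension of directionally convex functions by gluing with a maximum [12]. For certain sets of directions, the associated lamination hulls are semialgebraic [3]. The main new ingredient is a construction that turns a possibly infinite martingale into a finite BCD algorithm.

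**Contributions and Paper Organization.** The results are stated in Section 2.

(i) Convergence of periodic fixed-step cyclic BCD algorithms is undecidable (Theorem 2.1).

(ii) Worst-case bounds after a fixed number of steps are undecidable, for the function-value criterion and Setting INIT of [8] (Theorem 2.2).

(iii) No finite formula built from polynomials, exponentials, logarithms and real quantifiers gives the exact worst case or exact interpolation conditions (Corollary 2.1).

Section 3 encodes a polynomial in an inequality between function values. Section 4 turns this inequality into an algorithm and proves the theorems. Two proofs are deferred to the Appendix.

## 2 Preliminaries and main results

### 2.1 Coordinate-wise smooth functions and BCD algorithms

Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_p}$. Let $U_\ell$ embed block $\ell$, and let $\nabla^{(\ell)}f=U_\ell^\top\nabla f$. After rescaling the blocks, we may assume that their smoothness constants are equal.

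**Definition 2.1.** The class $\mathcal F_\theta$ consists of the differentiable convex functions such that, for all $x$, $\ell$ and $s\in\mathbb R^{d_\ell}$,
$$f(x+U_\ell s)\le f(x)+\langle\nabla^{(\ell)}f(x),s\rangle+\tfrac\theta2\|s\|^2. \tag{1}$$

This is the class $\mathcal F^{\rm coord}_{0,(\theta,\dots,\theta)}$ of [8]; see [8, Section 2.3]. Its members have $p\theta$-Lipschitz gradients [11]. We write $x_*$ for a minimizer and $f_*=f(x_*)$.

**Definition 2.2** ([8]). Let $t(k)=(k\bmod p)+1$. The fixed-step cyclic BCD algorithm $\mathcal M_\alpha$ computes
$$x_i=x_0-\sum_{k<i}\alpha_{i,k}U_{t(k)}\nabla^{(t(k))}f(x_k),\qquad i=1,\dots,N.$$
We write $\mathcal M_\alpha(x_0)=x_N$, and $\mathcal M_\alpha^K$ for $K$ repetitions. Its worst case is
$$\mathcal W(\alpha)=\sup\frac{f(x_N)-f_*}{\|x_0-x_*\|^2},$$
over all block dimensions, all $f\in\mathcal F_1$ with a minimizer $x_*$, and all $x_0\ne x_*$.

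**Remark 2.1.** Suppose that a procedure queries partial gradients in a prescribed order. Suppose also that each query point, and the output, is $x_0$ plus a prescribed linear combination of earlier answers. Then the procedure has the form $\mathcal M_\alpha$: spend one cycle at each query point and give coefficient zero to the unwanted partial gradients. We describe algorithms in this way, and pad them with idle cycles when needed.

### 2.2 Main results

Fix $k_0\ge1$ and $d_0\ge2$. Let $\mathcal P$ be the space of real polynomials in $k_0$ variables of degree at most $d_0$. We write $Q\ge0$ if $Q$ is nonnegative on $\mathbb N^{k_0}$, where $0\in\mathbb N$.

By the Davis–Putnam–Robinson–Matiyasevich theorem [10], it is undecidable whether an integer polynomial $P$ has a zero in nonnegative integers, even for a suitable fixed degree and number of variables. Taking $Q=P^2-1$, we may fix $\mathcal P$ so that **$Q\ge0$ is undecidable for rational $Q\in\mathcal P$.**

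**Theorem 2.1.** *Let $p=15$. There are an integer $N$ and a computable map from rational $Q\in\mathcal P$ to rational $N$-step arrays $\alpha$ with the following properties.*

*(a) If $Q\ge0$, there is $c>0$ such that, for all $\theta\le1$, $f\in\mathcal F_\theta$ and $x$,*
$$f(\mathcal M_\alpha(x))\le f(x)-c(1-\theta)\|\nabla f(x)\|^2.$$
*If moreover $\theta<1$ and $f$ has a minimizer, then $f(\mathcal M_\alpha^K(x_0))\to f_*$ for every $x_0$.*

*(b) Otherwise, there are $\theta<1$, $f\in\mathcal F_\theta$ with a minimizer, $x_0$ and $\rho>1$ such that, for all $K$,*
$$f(\mathcal M_\alpha^K(x_0))-f_*=\rho^{2K}(f(x_0)-f_*)>0.$$

*In particular, convergence on $\bigcup_{\theta<1}\mathcal F_\theta$ is undecidable.*

**Theorem 2.2.** *Let $p=16$. There are an integer $N$ and a computable map from rational $Q\in\mathcal P$ to rational $N$-step arrays $\alpha$ such that*
$$\mathcal W(\alpha)=\tfrac12\ \text{ if }Q\ge0,\qquad \mathcal W(\alpha)>\tfrac12\ \text{ otherwise}.$$
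*In the second case, the bound $\frac12$ is violated in block dimensions that do not depend on $Q$. In particular, the statement $\mathcal W(\alpha)\le\frac12$ is undecidable.*

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals. An example is the real field with the exponential and all restricted analytic functions [7].

**Corollary 2.1.** *Take $p$, $N$ and the block dimensions from Theorem 2.2.*

*(a) Neither the set $\{\alpha:\mathcal W(\alpha)\le\frac12\}$ nor the set of $\mathcal F_1$-interpolable families of $N+2$ triplets $(x_i,g_i,f_i)$ is definable in any o-minimal expansion of the real field.*

*(b) Every sound proof system with mechanically checkable proofs fails to prove some true bound $\mathcal W(\alpha)\le\frac12$ with rational $\alpha$.*

## 3 Encoding a polynomial in an inequality

### 3.1 A martingale with eleven subspaces of directions

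Let $n=\dim\mathcal P+1$ and $H=\{\xi\in\mathbb R^n:\mathbf 1^\top\xi=1\}$.

**Lemma 3.1.** *There are invertible rational matrices $A_1,A_2$, with $\mathbf 1^\top A_i=\mathbf 1^\top$ and uniformly bounded products, with the following property. From $Q$ one can compute $\xi^\circ\in H$ such that $Q\ge0$ if and only if $A\xi^\circ\ge0$ for every product $A$ of these matrices, including the empty product.*

*Proof.* Consider two invertible operators on $\mathcal P$: adding one to the first variable, and permuting the variables cyclically. The constant terms of the images of $Q$ under their products are exactly the values of $Q$ on $\mathbb N^{k_0}$.

Let $q_1,\dots,q_{n-1}$ be the coefficients of a polynomial, with $q_1$ its constant term. Multiply both operators by a positive rational so that their $\ell_1$ operator norms are at most one. Rescale $Q$ so that $\|q\|_1\le1/n$. Identify $\mathcal P$ affinely with $H$ by
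$$\xi_1=q_1,\qquad \xi_i=q_i+\tfrac1n\quad(1<i<n),\qquad \xi_n=\tfrac2n-\textstyle\sum_iq_i.$$
The operators become affine bijections of $H$ with bounded orbits, and extend linearly to $A_1,A_2$. Let $\xi^\circ$ correspond to $Q$. Along its orbit $\xi_2,\dots,\xi_n$ are nonnegative, and $\xi_1$ is a positive multiple of the corresponding value of $Q$. ∎

Let $E=(\mathbb R^n)^5$. For $v=1,\dots,5$, let $P_v$ embed $\mathbb R^n$ in slot $v$, and put $P_0=\frac12(P_1+P_5)$.

We define a random walk with states $(v,\xi)\in\{0,\dots,5\}\times H$ and positions $P_v\xi\in E$. It moves by $\pm D_v\xi$ with equal probabilities, as follows.

| $v$ | $D_v$ | after $+$ | after $-$ |
|---|---|---|---|
| 0 | $\frac12(P_1-P_5)$ | $(1,\xi)$ | $(5,\xi)$ |
| 1 | $P_2A_1-P_1$ | $(2,A_1\xi)$ | exit |
| 2 | $P_3-P_2$ | $(3,\xi)$ | exit |
| 3 | $P_0-P_3$ | $(0,\xi)$ | exit |
| 4 | $P_3-P_4$ | $(3,\xi)$ | exit |
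| 5 | $P_4A_2-P_5$ | $(4,A_2\xi)$ | exit |

An exit from $(v,\xi)$ lands at $X_v\xi$, where $X_v=P_v-D_v$, and we call $\xi$ the *exit vector*. The position is a bounded martingale, and the walk survives $t$ steps with probability at most $2^{-\lfloor t/2\rfloor}$. From $(0,\xi^\circ)$, the possible exit vectors are exactly the vectors $A\xi^\circ$ of Lemma 3.1.

Every $P_v\xi$ with $\xi\in H$ is the expectation of an exit position. Hence the $J=5n$ columns of $X_1,\dots,X_5$ span $E$ and form a basis $e_1,\dots,e_J$. **From now on, coordinates refer to this basis, which we declare orthonormal.** The entries of each column sum to one, so the sum of coordinates is the same in both bases.

Put $\lambda=P_0\xi^\circ$, so that $\sum_j\lambda_j=1$. Define eleven subspaces of the sum-zero hyperplane:
$$S_v=X_v\{\xi:\mathbf 1^\top\xi=0\}\quad(1\le v\le5),\qquad S_{6+v}=D_v\mathbb R^n\quad(0\le v\le5).$$

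Start the walk at $(0,\xi^\circ)$ and let $M_v=\mathbb E\sum_t1_{\{v_t=v\}}\xi_t\xi_t^\top$. The tuple of second moments at time $t$ evolves by a rational linear map whose powers decay geometrically. Summing its Neumann series shows that the $M_v$ are rational and computable. So are the matrices
$$C_v=\tfrac12X_v\big(\operatorname{diag}(M_v\mathbf 1)-M_v\big)X_v^\top\quad(1\le v\le5),\qquad C_{6+v}=D_vM_vD_v^\top\quad(0\le v\le5).$$
The range of $C_\ell$ lies in $S_\ell$.

Suppose that $Q\ge0$. All exit vectors are then probability vectors. We append a last jump from $X_v\xi$ to the $i$th column of $X_v$, chosen with probability $\xi_i$.

This gives a bounded martingale $Z_t$ from $\lambda$ to $\{e_1,\dots,e_J\}$. Each increment $\Delta_t$ lies in a subspace $S_{b_t}$ whose index is known before the step, and
$$C_\ell=\mathbb E\sum_t1_{\{b_t=\ell\}}\Delta_t\Delta_t^\top.$$
Since $\mathbb P(Z_\infty=e_j)=\lambda_j$ and martingale increments are orthogonal,
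$$\lambda\ge0,\qquad C_\ell\succeq0,\qquad \sum_\ell C_\ell=\operatorname{diag}\lambda-\lambda\lambda^\top. \tag{2}$$

Our reductions first test (2). If it fails, then $Q\not\ge0$, and we output the algorithm $x_N=x_0-4U_1\nabla^{(1)}f(x_0)$. The function $f=\frac38\|x^{(1)}\|^2$ proves both theorems in this case. **We therefore assume (2) from now on.**

By rational $LDL^\top$ factorization and Lagrange's four-square theorem, we can compute decompositions
$$C_\ell=\sum_{k:\ell_k=\ell}r_kr_k^\top,\qquad r_k\in S_{\ell_k}\text{ rational}.$$
Allowing zero vectors, we use $4n$ vectors for each $\ell$, and $m=44n$ in total. If $\lambda_j=0$, then (2) gives $r_k(j)=0$ for all $k$; such indices $j$ are omitted below. For the others, put $c_{jk}=r_k(j)/\lambda_j$. Then
$$\sum_j\lambda_jc_{jk}=0,\qquad \sum_kc_{jk}r_k=e_j-\lambda. \tag{3}$$

### 3.2 A valid inequality or a separating function

**Lemma 3.2.** *If $Q\ge0$, then for all $f\in\mathcal F_1$, all $x$ and all $a_k\in\mathbb R^{d_{\ell_k}}$,*
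$$\sum_j\lambda_jf\Big(x+\sum_kc_{jk}U_{\ell_k}a_k\Big)\le f(x)+\frac12\sum_k\|a_k\|^2. \tag{4}$$

*Proof.* With $C_\ell^+$ the pseudoinverse, define
$$R_\ell s=\sum_{k:\ell_k=\ell}\langle C_\ell^+r_k,s\rangle a_k,\qquad Y_t=x+\sum_{i<t}U_{b_i}R_{b_i}\Delta_i.$$
The process $Y_t$ is a martingale that moves one block at a time. For each $\ell$, the matrix $(r_k^\top C_\ell^+r_{k'})_{\ell_k=\ell_{k'}=\ell}$ is an orthogonal projection. Therefore
$$\mathbb E\sum_t\|R_{b_t}\Delta_t\|^2=\sum_\ell\sum_{\ell_k=\ell_{k'}=\ell}(r_k^\top C_\ell^+r_{k'})\langle a_k,a_{k'}\rangle\le\sum_k\|a_k\|^2.$$

Apply (1) at each step. The linear terms have mean zero. Since $Y_t$ converges in $L^2$ and $\nabla f$ is Lipschitz, we obtain $\mathbb Ef(Y_\infty)\le f(x)+\frac12\sum_k\|a_k\|^2$.

The indicator of $\{Z_\infty=e_j\}$ equals $\langle Z_\infty,e_j\rangle$. Orthogonality of increments gives
$$\mathbb E\big[(Y_\infty-x)1_{\{Z_\infty=e_j\}}\big]=\sum_\ell U_\ell R_\ell C_\ell e_j=\sum_kr_k(j)U_{\ell_k}a_k.$$
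The points in (4) are thus the conditional means of $Y_\infty$ given $Z_\infty=e_j$. Jensen's inequality concludes the proof. ∎

**Lemma 3.3.** *If $Q\not\ge0$, there is a $C^2$ function $\phi:E\to\mathbb R$ such that $\phi(\lambda)>\sum_j\lambda_j\phi(e_j)$ and*
$$\nabla^2\phi(z)[s,s]\ge0\qquad\text{for }\|z\|\le5,\ s\in S_1\cup\dots\cup S_{11}.$$

The proof is given in Appendix A.1.

## 4 Worst-case behavior of BCD algorithms

### 4.1 The core routine and its descent lemma

Let $\mathrm{step}(\ell,\gamma)$ denote the update $x\leftarrow x-\gamma U_\ell\nabla^{(\ell)}f(x)$. A *shift* is $\mathrm{step}(12,2)$ followed by $\mathrm{step}(13,2)$.

> **Algorithm 1 (Core).** Input: $x$.
>
> 1. For $k=1,\dots,m$: perform $J$ shifts, record $a_k=\nabla^{(\ell_k)}f(x)$, and perform $\mathrm{step}(\ell_k,1)$.
> 2. Perform $J$ shifts, then $\mathrm{step}(14,2)$.
> 3. For each $j$, start a branch at $x+\sum_kc_{jk}U_{\ell_k}a_k$. Perform $\mathrm{step}(14,2)$ and $J-j$ shifts, and call the result $x^{[j]}$.
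> 4. Output $\sum_j\lambda_jx^{[j]}$.

All coefficients are rational, and the number of queries is bounded independently of $Q$. We give *weight* $\lambda_j$ to the gradient steps of branch $j$, and weight one to all others. Let $\mathcal E$ be the weighted sum of the squared lengths of the gradient steps.

**Lemma 4.1.** *If $Q\ge0$, $\theta\le1$ and $f\in\mathcal F_\theta$, then*
$$f(\mathrm{Core}(x))\le f(x)-\tfrac{1-\theta}2\,\mathcal E.$$

*Proof.* By (1), a step $s=-2a$ with partial gradient $a$ changes $f$ by at most $-\frac{1-\theta}2\|s\|^2$. A step $s=-a$ changes it by at most $-\frac12\|a\|^2-\frac{1-\theta}2\|s\|^2$. The terms $-\frac12\|a_k\|^2$ from line 1 cancel the cost (4) of branching. Convexity handles line 4. ∎

### 4.2 A quadratic on which the descent lemma is tight

Let $D=(m+2)J$. View $E$ as the span of $e_1,\dots,e_J$ in $\mathbb R^D$, with indices modulo $D$. Form the orthogonal sum
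$$V=\mathbb R^D\oplus\mathbb Ru_0\oplus\mathbb Ru_1\oplus\mathbb R\bar z,\qquad \|u_0\|^2=\|u_1\|^2=3,\quad\|\bar z\|=2.$$
Let $h(z)$ be the coefficient of $u_1$ in $z$, and let $\tau(z)$ be the sum of the coefficients of $u_0$ and $u_1$.

Let $S_{12},S_{13}\subset\mathbb R^D$ be the $(-1)$-eigenspaces of the reflections $e_i\mapsto e_{-i}$ and $e_i\mapsto e_{1-i}$. Both meet $E$ only at zero, because $D>2J$. Put $S_{14}=\mathbb R(u_1-u_0)$. The lines $S_{15}$ and $S_{16}$ will be chosen later. Let $\Pi_\ell$ be the orthogonal projection on $S_\ell$.

We take $S_\ell$ as the space of block $\ell$, and consider functions
$$f(x)=\eta(z),\qquad z=\sum_\ell x^{(\ell)}. \tag{5}$$
Then $\nabla^{(\ell)}f(x)=\Pi_\ell\nabla\eta(z)$, so our algorithms induce recursions on $z\in V$. If $\eta$ is differentiable and convex, with curvature at most $\theta$ along each $S_\ell$, then $f\in\mathcal F_\theta$.

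For $\eta=\frac12\|z\|^2$, a shift acts as $T:e_i\mapsto e_{i+1}$, and $\mathrm{step}(14,2)$ exchanges $u_0$ and $u_1$. Start Core at
$$z_{\rm in}=\sum_{k=1}^mT^{-kJ}r_k+T^{-(m+1)J}\lambda+u_0.$$
The run proceeds as follows.

- Round $k$ of line 1 brings $r_k$ into $E$, records $a_k=r_k$, and removes it.
- Line 2 ends at $\lambda+u_1$.
- By (3), branch $j$ starts at $e_j+u_1$. It ends at $z_{\rm out}=e_J+u_0$.

We call this the *reference trajectory*. Taking the trace in (2) gives $\|z_{\rm in}\|=\|z_{\rm out}\|=2$. All its points satisfy $\|z\|\le2$, $\tau(z)=1$ and $z\perp\bar z$. Each of its gradient steps lies in $\ker h$ or is parallel to $S_{14}$.

### 4.3 Perturbing the quadratic

For a function $\Phi$ on $V$, put
$$B_\Phi(z,z')=\Phi(z')-\Phi(z)-\langle\nabla\Phi(z),z'-z\rangle,$$
$$G(\Phi)=\Phi(\lambda+u_1)-\sum_j\lambda_j\Phi(e_j+u_1)-\sum_{z\to z'}\omega_{z,z'}B_\Phi(z,z').$$
The last sum runs over the gradient steps of the reference trajectory, with their weights $\omega_{z,z'}$. The functional $G$ vanishes on affine functions and depends only on the restriction of $\Phi$ to $\{\tau=1\}$.

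**Lemma 4.2.** *Let $\Phi$ be smooth near the points of the reference trajectory, and let $\eta_\varepsilon=\frac12\|\cdot\|^2-\varepsilon\Phi$. On $\eta_\varepsilon$, Core maps $z=z_{\rm in}+O(\varepsilon)$ to $z^+=z_{\rm out}+O(\varepsilon)$, and*
$$\eta_\varepsilon(z^+)-\eta_\varepsilon(z)=\varepsilon G(\Phi)+O(\varepsilon^2).$$

*Proof.* All points and partial gradients are within $O(\varepsilon)$ of their reference values. For $s\in S_\ell$ and $a=\Pi_\ell\nabla\eta_\varepsilon(z)$, we have the identity
$$\eta_\varepsilon(z+s)=\eta_\varepsilon(z)+\langle a,s\rangle+\tfrac12\|s\|^2-\varepsilon B_\Phi(z,z+s). \tag{6}$$
The gradient steps therefore contribute $-\frac12\sum_k\|a_k\|^2-\varepsilon\sum\omega_{z,z'}B_\Phi(z,z')+O(\varepsilon^2)$.

By (3), branching increases the weighted mean of $\frac12\|z\|^2$ by $\frac12\sum_j\lambda_j\|\sum_kc_{jk}a_k\|^2$. Consider the quadratic form
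$$\tfrac12\sum_j\lambda_j\Big\|\sum_kc_{jk}a_k\Big\|^2-\tfrac12\sum_k\|a_k\|^2.$$
At $a=r$, its gradient with respect to $a_k$ is $\sum_jr_k(j)(e_j-\lambda)-r_k=0$. Being homogeneous, the form also vanishes there. It is thus $O(\varepsilon^2)$ on the perturbed trajectory.

The change of $-\varepsilon\Phi$ at branching gives the first two terms of $\varepsilon G(\Phi)$, up to $O(\varepsilon^2)$. Finally, line 4 averages points at mutual distance $O(\varepsilon)$, which changes the mean value by $O(\varepsilon^2)$. ∎

We now use the coordinate $h$ to build a perturbation that acts on the branching and has almost no effect on the gradient steps.

**Lemma 4.3.** *Suppose that $Q\not\ge0$. Let $\Lambda$ be the union of $S_1,\dots,S_{14}$ and finitely many one-dimensional subspaces of $\ker h$ not contained in $E$. Let $\mathcal B$ be a finite set of pairs of points in $\ker h$ of norm at most 3. There are a smooth $\Phi:V\to\mathbb R$ and $c_0>0$ such that:*

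1. *$\nabla^2\Phi(z)[s,s]\ge c_0\|s\|^2$ for all $z\in V$ and $s\in\Lambda$;*
2. *$\Phi(z)=c_1\|z\|^2-c_2$ outside a ball, for some constants $c_1,c_2$;*
3. *$G(\Phi)>\sum_{(z,z')\in\mathcal B}B_\Phi(z,z')$.*

*Proof.* Let $z_E$ and $z_F$ be the projections of $z$ on $E$ and on $F=(E\oplus S_{14})^\perp$. With $\phi$ from Lemma 3.3, set
$$\psi(z)=\phi(z_E)+\kappa\|z_F\|^2+\kappa.$$
The map $s\mapsto s_F$ is injective on $S_{12}$, on $S_{13}$ and on the additional lines. Hence, for large $\kappa$, the function $\psi$ is positive on the ball of radius 5 and convex there along every direction of $\Lambda$. It is constant along $S_{14}$, while $h$ is constant along all the other subspaces.

The function $h\psi$ vanishes on $\ker h$ and is affine along $S_{14}$. All the terms $B_{h\psi}$ in property 3 and in $G$ therefore vanish, and
$$G(h\psi)=\phi(\lambda)-\sum_j\lambda_j\phi(e_j)>0.$$
So property 3 holds for every function sufficiently $C^1$-close to $h\psi$ on $\{h\ge0,\ \|z\|\le3\}$.

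For small $\nu>0$, the function $(h+\nu)_+\psi$ is such a function. It is convex along $\Lambda$ on the ball of radius 5. Take its maximum with $\kappa'(\|z\|^2-16)$, where $\kappa'$ is so large that the latter dominates near the boundary of that ball, and extend by the latter outside.

The result is convex along $\Lambda$ on all of $V$, and is unchanged for $\|z\|\le4$. Convolve it with a sufficiently narrow radial mollifier and add a small positive multiple of $\|z\|^2$. ∎

### 4.4 Undecidability of convergence

*Proof of Theorem 2.1.* Let $\mathcal M_\alpha$ be Core followed by $\mathrm{step}(15,2)$.

(a) Include the last step in $\mathcal E$. By Lemma 4.1 and (1),
$$f(\mathcal M_\alpha(x))\le f(x)-\tfrac{1-\theta}2\mathcal E.$$
Every query point, and the output, lies within $C\sqrt{\mathcal E}$ of $x$, where $C$ depends only on $\alpha$. Every block is used in a step of weight one whose length is at least the norm of the partial gradient. Since $\nabla f$ is 15-Lipschitz,
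$$\|\nabla f(x)\|+\|\mathcal M_\alpha(x)-x\|\le C'\sqrt{\mathcal E},$$
with $C'$ depending only on $\alpha$. This proves the descent inequality.

Now let $\theta<1$, suppose that $f$ has a minimizer, and put $w_K=\mathcal M_\alpha^K(x_0)$. Both $\sum_K\|\nabla f(w_K)\|^2$ and $\sum_K\|w_{K+1}-w_K\|^2$ are finite. Hence
$$\liminf_K\sqrt K\,\|\nabla f(w_K)\|=0,\qquad \|w_K-x_*\|=O(\sqrt K).$$
The sequence $f(w_K)-f_*$ is nonincreasing and bounded by $\|\nabla f(w_K)\|\,\|w_K-x_*\|$. It therefore tends to zero.

(b) Apply Lemma 4.3 with the line $\mathbb R(z_{\rm in}-z_{\rm out})$ and the pair $(z_{\rm out},z_{\rm in})$. Here $\Lambda\subset\ker\tau$. Replace $\Phi$ by
$$z\mapsto\tau(z)^2\,\Phi\big(z/\tau(z)\big).$$
By property 2, this equals $c_1\|z\|^2-c_2\tau(z)^2$ when $|\tau(z)|/\|z\|$ is small. It thus extends to a 2-homogeneous function that is smooth away from zero and has a bounded Hessian. Property 1 (away from zero) and property 3 are preserved.

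Run Core on $\eta_\varepsilon$ from $z_{\rm in}$. Let $z^+$ be its output and $g=\nabla\eta_\varepsilon(z^+)$. Neither depends on $S_{15}$. At $\varepsilon=0$, the equation
$$\|\rho z_{\rm in}-z^++g\|=\|g\|$$
reads $2|\rho|=2$. For small $\varepsilon$ it therefore has a solution $\rho=1+O(\varepsilon)$.

Put $s=\rho z_{\rm in}-z^+$ and choose $S_{15}=\mathbb Rs$. The equation says that $\|s\|^2=-2\langle g,s\rangle$, that is, $s=-2\Pi_{15}g$. The last step thus lands exactly at $\rho z_{\rm in}$. By Lemma 4.2 and (6),
$$(\rho^2-1)\,\eta_\varepsilon(z_{\rm in})=\varepsilon\big[G(\Phi)-B_\Phi(z_{\rm out},z_{\rm in})\big]+O(\varepsilon^2)>0$$
for small $\varepsilon>0$. Hence $\rho>1$.

For small $\varepsilon$, the function $\eta_\varepsilon$ is convex and positive away from zero. The line $S_{15}$ is within $O(\varepsilon)$ of the line used in Lemma 4.3, and $\nabla^2\Phi$ is bounded. So $\eta_\varepsilon$ has curvature at most $\theta=1-c_0\varepsilon/2$ along all fifteen subspaces. The function (5) belongs to $\mathcal F_\theta$ and has minimum zero.

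The total displacement $(\rho-1)z_{\rm in}$ lies in $\sum_\ell S_\ell$, so some $x_0$ corresponds to $z_{\rm in}$. Since $\nabla\eta_\varepsilon$ is 1-homogeneous, $K$ repetitions lead to $\rho^Kz_{\rm in}$. ∎

### 4.5 Undecidability of the worst case in Setting INIT

We need a bound for gradient descent with an arbitrary comparison point. It is proved in Appendix A.2.

**Lemma 4.4.** *Let $\varphi$ be convex with $M$-Lipschitz gradient, where $M$ is a positive integer. Let $w_M$ be obtained from $w_0$ by $M$ gradient steps of size $1/M$. For every $\hat w$,*
$$\varphi(w_M)+\tfrac12\|\nabla\varphi(w_M)\|^2\le\varphi(\hat w)+\tfrac12\|w_0-\hat w\|^2.$$

> **Algorithm 2.** Input: $x_0$.
>
> 1. Perform 15 gradient steps of size $1/15$ jointly on blocks $1,\dots,15$. Call the result $x'$.
> 2. Record $a_0=\nabla^{(15)}f(x')$. Perform $\mathrm{step}(15,2)$, then Core. Call the result $x''$.
> 3. With $b=\nabla^{(15)}f(x'')$, output $x_N=x''-U_{15}\big(\frac25b+\frac45a_0\big)$.

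*Proof of Theorem 2.2.* Let $\mathcal M_\alpha$ be Algorithm 2. Block 16 is never updated, so $f=\frac12\|x^{(16)}\|^2$ shows that $\mathcal W(\alpha)\ge\frac12$. The last displacement $s=-\frac25b-\frac45a_0$ satisfies
$$\langle b,s\rangle+\tfrac12\|s\|^2=\tfrac12\|a_0\|^2-\tfrac12\big\|\tfrac45b+\tfrac35a_0\big\|^2. \tag{7}$$

*Case $Q\ge0$.* Let $\hat x$ agree with $x_*$ on blocks $1,\dots,15$ and with $x_0$ on block 16. By (1), $f(\hat x)\le f_*+\frac12\|x_0^{(16)}-x_*^{(16)}\|^2$. Lemma 4.4, applied to the first fifteen blocks, gives
$$f(x')+\tfrac12\|a_0\|^2\le f_*+\tfrac12\|x_0-x_*\|^2.$$
Lemma 4.1 and (1) give $f(x'')\le f(x')$. By (1) and (7), $f(x_N)\le f(x'')+\frac12\|a_0\|^2$. Thus $\mathcal W(\alpha)=\frac12$.

*Case $Q\not\ge0$.* Put
$$\zeta=\tfrac12(\bar z-z_{\rm in}),\qquad S_{15}=\mathbb R\zeta,\qquad S_{16}=\mathbb R\bar z.$$
Then $\|\zeta\|^2=2$ and $\Pi_{15}\bar z=\zeta$. Since $\langle z_{\rm in},z_{\rm out}\rangle=3$, we also have $\Pi_{15}z_{\rm out}=-\frac34\zeta$.

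Run lines 2 and 3 on $\frac12\|z\|^2$ from $x'=U_{16}\bar z$. They record $a_0=\zeta$, reflect $\bar z$ to $z_{\rm in}$, follow the reference trajectory, and end at $z_{\rm fin}=z_{\rm out}-\frac12\zeta$. The last square in (7) vanishes.

Apply Lemma 4.3 with the lines $S_{15},S_{16}$ and the pairs
$$\mathcal B=\{(0,\bar z),\ (\bar z,z_{\rm in}),\ (z_{\rm out},z_{\rm fin})\}.$$
Subtract an affine function so that $\Phi(0)=0$ and $\nabla\Phi(0)=0$. For small $\varepsilon>0$, the function $f_\varepsilon$ given by (5) with $\eta=\eta_\varepsilon$ belongs to $\mathcal F_1$. It has minimum zero at $x_*=0$, and $f_\varepsilon(x')=2-\varepsilon B_\Phi(0,\bar z)$.

Run lines 2 and 3 on $f_\varepsilon$ from $x'$. Lemma 4.2, (6) and (7) give
$$f_\varepsilon(x_N)=2+\tfrac12\|a_0\|^2+\varepsilon\delta+O(\varepsilon^2),\qquad \delta=G(\Phi)-\sum_{\mathcal B}B_\Phi>0. \tag{8}$$

It remains to make line 1 arrive at $x'$. Let $g$ be $\nabla f_\varepsilon(x')$ with block 16 set to zero. Since $\bar z$ is orthogonal to $S_1,\dots,S_{14}$, we have $\|g\|^2=\|a_0\|^2+O(\varepsilon^2)$. Define
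$$f(x)=\min_{t\ge0}\big\{f_\varepsilon(x-tg)+t\|g\|^2\big\}.$$

This function is convex and nonnegative, and $f(0)=0$. At each $x$, an optimal $t$ gives a translate of $f_\varepsilon$, plus a constant, that touches $f$ from above. Hence $f$ is differentiable, with $\nabla f(x)=\nabla f_\varepsilon(x-tg)$, and satisfies (1) with $\theta=1$. The optimality condition in $t$ gives two facts:

- $\nabla f(x'+tg)=\nabla f_\varepsilon(x')$ for all $t\ge0$.
- The values and gradients of $f$ and $f_\varepsilon$ agree wherever $\langle\nabla f_\varepsilon(x),g\rangle\le\|g\|^2$.

By the first fact, line 1 takes $x_0=x'+g$ to $x'$.

At $\varepsilon=0$, the inequality in the second fact reads $\langle z,\zeta\rangle\le2$. It is strict on the reference trajectory, where $\langle z,\zeta\rangle=-\frac12\langle z,z_{\rm in}\rangle$, $\|z\|\le2$ and $z\ne-z_{\rm in}$. It is also strict at $z_{\rm fin}$, where $\langle z,\zeta\rangle=-\frac52$.

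For small $\varepsilon$, lines 2 and 3 therefore run identically on $f$ and $f_\varepsilon$. Since $\|x_0\|^2=4+\|g\|^2$, equation (8) yields
$$f(x_N)-f_*-\tfrac12\|x_0-x_*\|^2=\varepsilon\delta+O(\varepsilon^2)>0.$$
The block dimensions $\dim S_\ell$ do not depend on $Q$. ∎

**Remark 4.1.** Both theorems extend to every larger $p$. In Theorem 2.1, append a step of size one on each new block. In Theorem 2.2, include the new blocks in line 1 and use $p-1$ steps of size $1/(p-1)$. The counterexamples do not depend on the new blocks.

### 4.6 Consequences for interpolation conditions and certificates

*Proof of Corollary 2.1.* (a) Rationality was used only for computability. The construction applies to real $Q$, with any real decomposition of the $C_\ell$ into $4n$ rank-one terms. The relation "$\alpha$ is a possible output for $Q$" is semialgebraic.

Consider the polynomials $Q_c(\nu)=(\nu_1-c)^2-\frac1{16}$ for $c\in\mathbb R$. If $\{\alpha:\mathcal W(\alpha)\le\frac12\}$ were definable, then so would be
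$$\{c:Q_c\ge0\}=\{c:\operatorname{dist}(c,\mathbb N)\ge\tfrac14\}.$$
This set has infinitely many components, which contradicts o-minimality.

The same argument applies to the worst case in the fixed block dimensions of Theorem 2.2. In these dimensions, validity of the bound is a first-order statement about the interpolable triplets at $x_0,\dots,x_N,x_*$. Hence interpolability is not definable either.

(b) Otherwise we could decide whether $Q\ge0$, by searching in parallel for a proof of the bound and for a point of $\mathbb N^{k_0}$ where $Q$ is negative. ∎

## 5 Conclusion

Exact performance estimation is a semidefinite program for one block and is undecidable for sixteen. Convergence of periodic algorithms is undecidable for fifteen blocks. Relaxations such as the one in [8] are therefore unavoidable in any general automated analysis of BCD algorithms.

These results concern exact thresholds and do not rule out approximating the worst case to a prescribed accuracy. Our algorithms also combine earlier partial gradients, as Definition 2.2 allows, so the theorems do not cover memoryless cyclic coordinate descent. That case remains open, as does the smallest number of blocks for which undecidability holds.

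## Appendix

### A.1 Proof of Lemma 3.3

Let $y_1,\dots,y_5\in\mathbb R^n$ be the five slots of $z\in E$, and put $\mu_u=\mathbf 1^\top y_u$. We work in the hyperplane $E_1=\{\sum_u\mu_u=1\}$. Define
$$\Lambda_0=S_1\cup\dots\cup S_{11},\qquad \mathcal R_v=\{P_v\xi+tD_v\xi:\xi\in H,\ t\in\mathbb R\},\qquad\mathcal R=\bigcup_{v=0}^5\mathcal R_v.$$
A *ruling* is a line obtained by fixing $v$ and $\xi$.

**Step 1: quadratic equations for $\mathcal R$.** Write $a\wedge b=ab^\top-ba^\top$. Let $\Theta(z)$ collect the entries of
$$y_1y_4^\top,\quad y_2y_4^\top,\quad y_2y_5^\top,\quad y_3(y_1-y_5)^\top,$$
$$y_1\wedge y_5,\quad y_1\wedge y_3,\quad y_2\wedge y_3,\quad y_4\wedge y_3,\quad A_1y_1\wedge y_2,\quad A_2y_5\wedge y_4.$$
By inspection, $\Theta$ vanishes on every vector $aP_v\xi+bD_v\xi$ with $a,b\in\mathbb R$ and $\xi\in\mathbb R^n$. It therefore vanishes on $\mathcal R$ and on $\Lambda_0$.

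Conversely, let $z\in E_1$ with $\Theta(z)=0$.

- If $y_2\ne0$, then $y_4=y_5=0$ and one of $y_1,y_3$ is zero. The wedge equations put $z$ in $\mathcal R_2$ or $\mathcal R_1$.
- If $y_4\ne0$, the symmetric argument puts $z$ in $\mathcal R_4$ or $\mathcal R_5$.
- If $y_2=y_4=0$, then $z\in\mathcal R_0$ when $y_3=0$. Otherwise $y_1=y_5$ is parallel to $y_3$, so $z\in\mathcal R_3$.

Thus $\mathcal R=E_1\cap\{\Theta=0\}$.

**Step 2: lines in $\mathcal R$.** We claim that a line in $\mathcal R$ with direction in $\Lambda_0$ is a ruling or lies in $X_vH$ for some $v\ge1$.

Two distinct points of the line belong to the same $\mathcal R_v$. Their difference is
$$s=P_v(\xi-\xi')+D_v(t\xi-t'\xi').$$
For $w=0,\dots,5$ respectively, a nonzero vector of $S_{6+w}$, or of $S_w$ when $w\ge1$, is nonzero in exactly the slots
$$\{1,5\},\ \{1,2\},\ \{2,3\},\ \{1,3,5\},\ \{3,4\},\ \{4,5\}.$$
The vector $s$ is supported in the set with index $v$. The only proper inclusion among these sets is $\{1,5\}\subset\{1,3,5\}$. That case cannot occur, because $y_1=-y_5$ on $S_6$ while $y_1=y_5$ on $\mathcal R_3$. Hence $w=v$.

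The map $(a,b)\mapsto P_va+D_vb$ is injective. If $s\in S_{6+v}$, it follows that $\xi=\xi'$, and the line is a ruling. If $s\in S_v$, then $t\xi-t'\xi'=-(\xi-\xi')\ne0$. Summing the entries gives $t=t'$, and then $t=-1$. This proves the claim.

**Step 3: a function on $\mathcal R$.** The function $\sigma(\xi)=\sum_i\max(-\xi_i,0)^3$ is convex and $C^2$, and vanishes exactly on nonnegative vectors. Let $\sigma_v(\xi)$ be the expected value of $\sigma$ at the exit vector of the walk started at $(v,\xi)$. Since the matrix products are uniformly bounded, $\sigma_v$ is $C^2$.

On $\mathcal R$, define
$$\chi(z)=\sum_{u:\mu_u\ne0}\mu_u\,\sigma_u(y_u/\mu_u).$$
Along a ruling, each $\mu_u$ is affine and each ratio $y_u/\mu_u$ is constant, so $\chi$ is affine. Conditioning on the first step of the walk gives $\sigma_0=\frac12(\sigma_1+\sigma_5)$ and
$$\chi(P_v\xi)=\sigma_v(\xi)\quad(0\le v\le5),\qquad \chi(X_v\xi)=\sigma(\xi)\quad(1\le v\le5).$$
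By Step 2, $\chi$ is convex on every line in $\mathcal R$ with direction in $\Lambda_0$. Moreover $\chi(e_j)=0$ for all $j$, and $\chi(\lambda)=\sigma_0(\xi^\circ)>0$ by Lemma 3.1.

We next extend $\chi$. Put $F_{12}=A_1$, $F_{21}=A_1^{-1}$, $F_{54}=A_2$, $F_{45}=A_2^{-1}$, and $F_{uw}=I$ otherwise. On $\mathcal R\cap\{\mu_u\ne0\}$ we have $y_w=\mu_wF_{uw}y_u/\mu_u$ for all $w$, so
$$\chi(z)=\sum_w\mu_w\,\sigma_w(F_{uw}y_u/\mu_u).$$
The right side is $C^2$ on $E_1\cap\{\mu_u\ne0\}$. These five open sets cover $E_1$, and a partition of unity gives a $C^2$ extension of $\chi$ to $E_1$.

**Step 4: convexification.** Put $\Psi(z)=(289+\|z\|^2)\|\Theta(z)\|^2$. Let $z\in E_1$ with $\|z\|\le6$, and let $s\in\Lambda_0$ be a unit vector. Since $\Theta(s)=0$, we have $\Theta(z+ts)=a+tb$, where $a=\Theta(z)$ and $b=\Theta'(z)s$. Therefore
$$\nabla^2\Psi(z)[s,s]=2\|a\|^2+8\langle z,s\rangle\langle a,b\rangle+2(289+\|z\|^2)\|b\|^2\ge\|a\|^2+\|b\|^2,$$
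where we used $48\|a\|\|b\|\le\|a\|^2+576\|b\|^2$.

Fix $0<\nu<\chi(\lambda)$. If $a=b=0$, the line $z+\mathbb Rs$ lies in $\mathcal R$, so the second derivative of $\chi+\nu\|\cdot\|^2$ along it is at least $2\nu$. The set of pairs $(z,s)$ under consideration is compact. Hence, for large $\kappa$,
$$\phi=\chi+\nu\|\cdot\|^2+\kappa\Psi$$
has positive second derivative at all these pairs.

Since $\Psi$ vanishes on $\mathcal R$, we have $\phi(\lambda)>\nu=\phi(e_j)$ for all $j$. Finally, compose $\phi$ with the orthogonal projection of $E$ on $E_1$. This projection preserves the directions of $\Lambda_0$ and maps the ball of radius 5 into the ball of radius 6. ∎

### A.2 Proof of Lemma 4.4

Let $g_j=\nabla\varphi(w_j)$. We use two standard consequences of cocoercivity (see [16]): the norms $\|g_j\|$ are nonincreasing, and
$$\varphi(w_j)\le\varphi(w_{j-1})-\tfrac1{2M}\big(\|g_{j-1}\|^2+\|g_j\|^2\big).$$
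They imply $\varphi(w_j)\ge\varphi(w_M)+\frac{M-j}M\|g_M\|^2$. By convexity,
$$\varphi(w_{j-1})-\varphi(\hat w)\le\langle g_{j-1},w_{j-1}-\hat w\rangle=\tfrac M2\big(\|w_{j-1}-\hat w\|^2-\|w_j-\hat w\|^2\big)+\tfrac1{2M}\|g_{j-1}\|^2.$$
Combining these inequalities gives
$$\varphi(w_M)-\varphi(\hat w)+\frac{2(M-j)+1}{2M}\|g_M\|^2\le\frac M2\big(\|w_{j-1}-\hat w\|^2-\|w_j-\hat w\|^2\big).$$
Sum over $j=1,\dots,M$ and divide by $M$. ∎
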